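\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\vv}{\bm{v}}
\newcommand{\vh}{\bm{h}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ein}{Ein}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Note on the removable bias of variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much variance reduction can tighten the importance weighted bound $\gL_K$, for every $K\geq2$ and every model with a finite ELBO.
However $K$ draws from the proposal are correlated and weighted, the resulting bound cannot exceed the mean of the best $1-1/e$ fraction of runs with independent draws.
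The gain is therefore at most $1/\sqrt{e-1}$ standard deviations of the log estimate, and both constants are optimal.
Up to universal factors, the largest possible gain equals the second difference $2\gL_{2K}-\gL_K-\gL_{3K}$.
When the quartiles of the likelihood ratio differ by a factor of two or more, correlation alone achieves a constant fraction of this gain.
\end{abstract}

\section{Introduction}

Consider a model $p(\vv,\vh)$ with data $\vv$ and latent variable $\vh$, and a proposal $q(\vh)$.
Write $w=p(\vv,\vh)/q(\vh)$ for the likelihood ratio at $\vh\sim q$.
Our standing assumptions are that $w>0$, that $\E[w]=p(\vv)<\infty$, and that the \emph{evidence lower bound} (ELBO) $\E[\log w]$ is finite.
Independent copies $w_1,\dots,w_K$ give the importance weighted bound of \citet{burda}:
\[
X_K:=\frac1K\sum_{j=1}^K w_j,\qquad Y_K:=\log X_K,\qquad \gL_K:=\E[Y_K]\leq\log p(\vv).
\]
Let $\Delta_K:=\log p(\vv)-\gL_K$ be its gap, and $\sigma_K$ the standard deviation of $Y_K$.

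The average remains unbiased under any \emph{joint proposal}, by which we mean a law of $(\vh_1,\dots,\vh_K)$ with all marginals equal to $q$.
This suggests reducing the gap by making the ratios anti-correlated \citep{klys,wu,hiwae,divide}.
In support of this idea, \citet{note} proved that a positive unbiased estimator $X$, with $Y=\log X$ and standard deviations $\sigma_X$ and $\sigma_Y$, satisfies
\begin{equation}\label{eq:hc}
\log p(\vv)-\E[Y]\leq\frac{\sigma_X}{p(\vv)-\sigma_X}+\sigma_Y\qquad\text{if }\sigma_X<p(\vv).
\end{equation}
\citet{uphill} gave evidence that $\sigma_X$ is often infinite in practice.
They showed that a smaller variance can come with a looser bound, while negative dependence in the supermodular order never loosens it.
Their comparison gives the sign of the improvement but not its size.\footnote{The expansions of \citet{fivo}, \citet{nowozin} and \citet{iwvi} relate the gap to $\Var(X)$ under moment conditions, and are informative once $X$ is concentrated. The best coupling of given marginals is studied in risk aggregation, where it is known explicitly under shape conditions such as a monotone density \citep{wang,bernard}.}

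We ask how large the improvement can be.
Let $\gL_K^\star$ be the best bound obtainable with the budget of $K$ draws from $q$, allowing any dependence and any valid reweighting (Section~\ref{sec:floor} gives the definition).
The gap splits into a part that no such method can remove, and a \emph{gain}:
\[
\Delta_K=\Delta_K^\star+G_K,\qquad \Delta_K^\star:=\log p(\vv)-\gL_K^\star,\qquad G_K:=\gL_K^\star-\gL_K .
\]
Our main results, Theorems~\ref{thm:tail} and~\ref{thm:curv}, bound the gain in terms of independent sampling alone:
\[
G_K\leq\frac{\sigma_K}{\sqrt{e-1}},\qquad\qquad
\frac{R_K}{4}\leq G_K\leq 68\,R_K,\quad\text{where } R_K:=2\gL_{2K}-\gL_K-\gL_{3K}.
\]
Thus the dispersion of the log estimate controls the removable part of the bias, whether or not $w$ has a variance.
Theorem~\ref{thm:equal} shows how much of $G_K$ can be reached with equal weights.
Along the way we obtain a two-sided counterpart of~\eqref{eq:hc}: the gap of every anti-correlated joint proposal lies between $\Delta_K^\star$ and $\Delta_K^\star+\sigma_Y$.

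The closest analogue we know is the correlation gap $e/(e-1)$ of nonnegative monotone submodular functions \citep{calinescu,agrawal}.
That bound is multiplicative.
Applied here, it compares the improvement with the distance from $\gL_K$ down to the smallest possible value of $\log w$, which is typically infinite.

\section{Bounding the gap via truncation}\label{sec:floor}

Fix $K\geq2$ and put
\[
\epsilon:=1/K,\qquad \beta:=1-(1-\epsilon)^K\in(1-1/e,\;3/4].
\]
An \emph{estimator with budget $K$} is a sum $X=\sum_{j=1}^N\omega_j\,w(\vh_j)$, in which $N$, the points $\vh_j$ and the coefficients $\omega_j\geq0$ are random, such that for all measurable $f\geq0$
\begin{equation}\label{eq:budget}
\E\Big[\sum_j\omega_jf(\vh_j)\Big]=\E_q[f],\qquad\qquad \E\Big[\sum_jf(\vh_j)\Big]\leq K\,\E_q[f].
\end{equation}
The first condition is proper weighting, as in the estimator-coupling pairs of \citet{divide}.
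The second says that no region is visited more often, on average, than by $K$ draws from $q$.
The joint law may depend on the model in any way.
Joint proposals are the case $N=K$ and $\omega_j=\epsilon$, which covers antithetic, Latin hypercube and randomized quasi-Monte Carlo sampling.
Hierarchical and multiple proposals are covered by taking $q$ to be the average of their $K$ marginals.
We define $\gL_K^\star$ as the supremum of $\E[\log X]$ over all estimators with budget $K$.

By continuity, there is $c>0$ such that the rescaled and truncated ratios
\[
u:=\frac{w}{Kc},\qquad a:=\min(u,1)\qquad\text{satisfy}\qquad \E[a]=\epsilon.
\]
Accepting a draw with probability $a$ produces the density $Kaq$.
This is the budgeted rejection sampler that \citet{verine} showed to be optimal for $f$-divergences; see also \citet{grover}.
One draw from it, with coefficient $1/(Ka)$, gives an estimator $X^\star=c\max(u,1)$ with budget $K$.
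We first check that it is optimal among estimators too.
Write $\log_+:=\max(\log,0)$.

\begin{proposition}\label{prop:floor}
For every estimator $X$ with budget $K$ and every convex $\Phi$, we have $\E[\Phi(X^\star)]\leq\E[\Phi(X)]$.
In particular $X^\star$ minimizes both the variance and the gap, and
\begin{equation}\label{eq:star}
\gL_K^\star=\log c+K\,\E[\log_+u].
\end{equation}
\end{proposition}

\begin{proof}
The means agree, so it suffices to treat $\Phi(x)=(x-t)_+$ \citep[Theorem 3.A.1]{shaked}.
For $t<c$, we have $\E[(X^\star-t)_+]=p(\vv)-t\leq\E[(X-t)_+]$.
For $t\geq c$,
\[
(X-t)_+\geq\sum_j\big(\omega_jw(\vh_j)-t\big)_+\geq\sum_j\big(\omega_jw(\vh_j)-t\big)\mathbf 1\{w(\vh_j)>Kt\}.
\]
By~\eqref{eq:budget}, the last sum has mean at least $\E[(w-Kt)_+]=K\,\E[a(cu-t)_+]=\E[(X^\star-t)_+]$.
\end{proof}

For a joint proposal we write $S:=\sum_ju_j=X/c$ and $A:=\sum_ja_j$, so that $\E[A]=1$.
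We call the proposal \emph{anti-correlated} if $\sum_{i\neq j}\Cov(\min(w_i,t),\min(w_j,t))\leq0$ for all $t>0$.
This holds when the ratios are pairwise independent, or pairwise negatively quadrant dependent.

\begin{proposition}\label{prop:anti}
Every joint proposal satisfies $\gL_K^\star-\E[Y]\leq\Cov(A,Y)$, where $Y=\log X$.
If it is anti-correlated, then
\[
\Delta_K^\star\;\leq\;\log p(\vv)-\E[Y]\;\leq\;\Delta_K^\star+\sigma_Y .
\]
\end{proposition}

\begin{proof}
Note that $a\log(u/a)=\log_+u$.
Jensen's inequality with the weights $a_j/A$ gives
\[
A\log S\geq A\log A+\sum_j\log_+u_j .
\]
Since $\E[A\log A]\geq0$, equation~\eqref{eq:star} yields $\E[AY]\geq\gL_K^\star$, which is the first claim.
Under anti-correlation, $\Var(A)\leq K\Var(a)\leq K\,\E[a]=1$, and the Cauchy--Schwarz inequality gives the upper bound.
The lower bound is the definition of $\Delta_K^\star$.
\end{proof}

The coefficient of $\sigma_Y$ cannot be lowered uniformly in $K$.
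Let $w=1$ with probability $\epsilon$ and $w=e^{-L}$ otherwise.
A joint proposal in which exactly one ratio equals $1$ has $Y\geq-\log K$, so $\gL_K^\star$ stays bounded as $L\to\infty$.
If another joint proposal misses the value $1$ with probability $\pi\in(0,1)$, then it has $Y=-L\mathbf 1\{\text{miss}\}+O(1)$, and
\begin{equation}\label{eq:example}
\frac{\gL_K^\star-\E[Y]}{\sigma_Y}\longrightarrow\sqrt{\frac{\pi}{1-\pi}} .
\end{equation}
Now place $0$, $1$ or $2$ ones at uniformly random positions, with probabilities $(1-\epsilon)/2$, $\epsilon$ and $(1-\epsilon)/2$.
The ratios are pairwise independent, and the limit is $\sqrt{(K-1)/(K+1)}$.

\section{Bounding the gain via dispersion}

In this section the draws are independent.
Suppose draw $j$ is accepted with probability $a_j$, and one of the accepted draws is then selected uniformly.
Define
\[
W:=1-\prod_{i=1}^K(1-a_i),\qquad\qquad b_j:=\int_0^1\prod_{i\neq j}(1-ta_i)\,dt .
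\]
Given the draws, $W$ is the probability that some draw is accepted, and $b_j$ is the probability that draw $j$ is selected if it is accepted.
Differentiating $\prod_i(1-ta_i)$ in $t$ shows that $\sum_ja_jb_j=W$, and independence gives $\E[W]=\E[b_j]=\beta$.
This is the symmetric case of fair contention resolution \citep{feige}.
The additional fact we need is a comparison of entropies, where $\Ent(Z):=\E[Z\log Z]-\E[Z]\log\E[Z]$.

\begin{proposition}\label{prop:ent}
If $a_1,\dots,a_K$ are i.i.d.\ in $(0,1]$ with mean $1/K$, then $\Ent(b_K)\leq\Ent(W)$.
\end{proposition}

\begin{proof}
If $Z>0$ has mean $m$, Taylor's formula gives
\begin{equation}\label{eq:chi}
\Ent(Z)=\frac1m\E\big[(Z-m)^2\chi(Z/m)\big],\qquad
\chi(x):=\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{(1-s)\,ds}{1-s+sx},
\end{equation}
and $\chi$ is decreasing.
Put $V:=K\Var(a_1)$ and $\theta:=(1-\epsilon)^{K-1}$.
Expanding the logarithms,
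\[
\log\big((1-\epsilon/2)\theta\big)=-1+\sum_{n\geq1}\frac{\epsilon^n}{n}\Big(\frac1{n+1}-\frac1{2^n}\Big)\geq-1 .
\]
Hence $\theta\geq1/e$ and $1/(2-\epsilon)\leq e\theta/2$.

We first bound $\Ent(W)$ from below.
By independence,
\[
\Var(W)=\big((1-\epsilon)^2+\Var(a_1)\big)^K-(1-\epsilon)^{2K}\geq\theta^2V .
\]
Since $1-\beta\geq1/4$, we also have $\chi(1/\beta)/\beta=\sum_{n\geq0}(1-\beta)^n/(n+2)\geq16\log(4/3)-4$.
Using $W\leq1$ in~\eqref{eq:chi},
\begin{equation}\label{eq:entW}
\Ent(W)\geq\frac{16\log(4/3)-4}{e}\,\theta V\geq0.2217\,\theta V .
\end{equation}

For $b_K$ we use the subadditivity of entropy, $\Ent(b_K)\leq\sum_{i<K}\E[\Ent_i(b_K)]$, where $\Ent_i$ is taken over $a_i$ with the other variables fixed \citep[Theorem 4.10]{blm}.
Write
\[
b_K=B_0-a_iB_1,\qquad B_n:=\int_0^1t^n\prod_{l\neq i,K}(1-ta_l)\,dt .
\]
The product is nonincreasing in $t$, so $B_0\geq2B_1$.
The conditional mean $m=B_0-\epsilon B_1$ therefore satisfies $m\geq(2-\epsilon)B_1$ and $b_K\geq m/2$.
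By~\eqref{eq:chi},
\[
\Ent_i(b_K)\leq\frac{\chi(1/2)\Var(a_1)B_1^2}{m}\leq\frac{\chi(1/2)\Var(a_1)B_1}{2-\epsilon}.
\]
Integration by parts gives
\[
\E[B_1]=\int_0^1t(1-\epsilon t)^{K-2}dt=\frac{K}{K-1}\big(1-(2-\epsilon)\theta\big).
\]
Summing over $i$ and using $\chi(1/2)=2(1-\log2)$,
\[
\Ent(b_K)\leq\chi(1/2)\Big(\frac1{2-\epsilon}-\theta\Big)V\leq(1-\log2)(e-2)\,\theta V\leq0.2205\,\theta V .
\]
Comparing with~\eqref{eq:entW} proves the claim.
\end{proof}

\begin{theorem}\label{thm:tail}
Let $F^{-1}$ be the quantile function of $Y_K$. Then
\[
\gL_K^\star\leq\frac1\beta\int_{1-\beta}^1F^{-1}(s)\,ds
\qquad\text{and}\qquad
G_K\leq\sqrt{\frac{1-\beta}{\beta}}\;\sigma_K\leq\frac{\sigma_K}{\sqrt{e-1}} .
\]
For each $K$, both bounds fail if $\beta$ is replaced by a larger number, even when only joint proposals are allowed.
\end{theorem}

The first bound is the mean of the best fraction $\beta$ of independent runs, and it only increases if $\beta$ is replaced by $1-1/e$.
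The idea is to keep the runs in which some draw is accepted.
On that event the selected draw has exactly the optimal density $Kaq$.
Proposition~\ref{prop:ent} then shows that the mean of $Y_K$ on the event is at least the ELBO of this density.

\begin{proof}
Jensen's inequality with the weights $a_jb_j/W$ gives
\[
W\log S\geq\sum_ja_jb_j\log\frac{u_jW}{a_jb_j}=\sum_jb_j\log_+u_j+W\log W-\sum_ja_jb_j\log b_j .
\]
Now $b_j$ is independent of $u_j$, and $\E[b_j]=\E[W]=\beta$. Hence
\[
\E[W\log S]\geq\beta K\,\E[\log_+u]+\Ent(W)-\Ent(b_K)\geq\beta K\,\E[\log_+u].
\]
By~\eqref{eq:star}, this says $\beta\gL_K^\star\leq\E[WY_K]$.
Among $[0,1]$-valued variables $W$ with mean $\beta$, the right side is largest for the indicator of the upper $\beta$-tail of $Y_K$, which gives the first bound.
The second follows from $\beta G_K\leq\Cov(W,Y_K)$ and $\Var(W)\leq\beta(1-\beta)$.

For optimality, take the example in~\eqref{eq:example}, where independent draws have $\pi=1-\beta$.
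As $L\to\infty$, the mean of any upper tail of mass greater than $\beta$ tends to $-\infty$, and $G_K/\sigma_K\to\sqrt{(1-\beta)/\beta}$.
In this example a joint proposal attains $\gL_K^\star$ up to $O(1)$.
\end{proof}

\section{Bounding the gain via curvature}

Theorem~\ref{thm:tail} is sharp in the worst case.
We now find the order of the gain in each individual model.

\begin{theorem}\label{thm:curv}
With $R_K=2\gL_{2K}-\gL_K-\gL_{3K}$, we have $\;R_K/4\leq G_K\leq68\,R_K$.
\end{theorem}

The proof gives each draw an exponential clock with rate $w$, as in the Gumbel-max construction \citep{astar}.
The gap $\Delta_K$ becomes an integral of the probability that none of $K$ independent clocks has rung.
The best coupling of the clocks makes the union bound tight, and we show that the resulting integral is close to $\Delta_K^\star$.

\begin{proof}
\emph{Step 1: an integral formula.}
Let $\varphi(t):=\E[e^{-tw}]$, $\psi:=-\log\varphi$, and $H(t):=\log\big(p(\vv)t/\psi(t)\big)$.
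Then $H(0+)=0$ and
\begin{equation}\label{eq:dH}
H'(t)=\frac{\psi-t\psi'}{t\psi}=\frac{\Ent(e^{-tw})}{t\varphi\psi}\geq0 .
\end{equation}
Let $T:=\xi/w$, with $\xi$ an independent standard exponential variable.
Then $\sP(T>t)=\varphi(t)$, so $\psi(T)$ is standard exponential.
The minimum $T_n$ of $n$ independent copies of $T$ has the law of $\xi/(nX_n)$, while $\psi(T_n)$ has the law of $\xi/n$.
Consequently $\E[H(T_n)]=\Delta_n$, which gives
\begin{equation}\label{eq:rep}
\Delta_n=\int_0^\infty\varphi^n\,dH,\qquad\qquad R_K=\int_0^\infty\varphi^K(1-\varphi^K)^2\,dH .
\end{equation}

\emph{Step 2: the union bound.}
Put $x(t):=K(1-\varphi(t))$, let $\tau$ solve $x(\tau)=1$, and define
\[
D:=\int_0^\infty(1-x)_+\,dH=\E[H(T)\mid T\leq\tau].
\]
We have $\varphi^K=(1-x/K)^K$.
For $x\leq1$, concavity and Taylor's formula give
\[
\varphi^K\geq1-\beta,\qquad \beta x\leq1-\varphi^K\leq x,\qquad \tfrac14x^2\varphi^K\leq\varphi^K-1+x\leq\tfrac12x^2 .
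\]
Since $\beta^2(1-\beta)\geq9/64$ on $[1-1/e,3/4]$, this implies
\begin{equation}\label{eq:kernel}
\varphi^K(1-\varphi^K)^2\geq\tfrac9{64}x^2\qquad\text{for }x\leq1 .
\end{equation}
For $x\geq1$ we have $\beta\leq1-\varphi^K\leq1$.
Comparing $\varphi^K-(1-x)_+$ with $\varphi^K(1-\varphi^K)^2$ on the two ranges,
\begin{equation}\label{eq:soft}
\tfrac14R_K\leq\Delta_K-D\leq\tfrac{32}9R_K .
\end{equation}
It remains to show that $0\leq D-\Delta_K^\star\leq64R_K$.

Set $z:=\tau w$ and $\alpha:=1-e^{-z}$, so that $\E[\alpha]=\epsilon$.
We regard $z=-\log(1-\alpha)$ as a function of $\alpha$, and write $z_0:=\psi(\tau)$ for its value at $\alpha=\epsilon$.
Let $\Ein(z):=\int_0^z(1-e^{-s})\,ds/s$.
Then
\[
\E[\log_+(\tau/T)]=\int_0^\tau\sP(T\leq t)\,\frac{dt}{t}=\E[\Ein(z)],
\]
and in the same way $\E[\log_+(z_0/\psi(T))]=\Ein(z_0)$.
Since $\sP(T\leq\tau)=1/K$, we obtain
\begin{equation}\label{eq:D}
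\log p(\vv)-D=\log(z_0/\tau)+K\,\E[\Ein(z)-\Ein(z_0)].
\end{equation}

\emph{Step 3: $D\geq\Delta_K^\star$.}
One draw from $K\alpha q$, with coefficient $1/(K\alpha)$, is an estimator with budget $K$.
So $\gL_K^\star\geq K\,\E[\alpha\log(w/(K\alpha))]$.
Subtracting~\eqref{eq:D},
\[
D-\Delta_K^\star\geq K\,\E[f_1(\alpha)-f_1(\epsilon)],\qquad f_1(\alpha):=\alpha\log(z/\alpha)-\Ein(z).
\]
The derivative $f_1'(\alpha)=\log(z/\alpha)-1$ is increasing, so the right side is nonnegative by Jensen's inequality.

\emph{Step 4: $D-\Delta_K^\star\leq\frac32K\Var(\alpha)$.}
Let $g(y):=\min(y,1)+\log_+y$, which is the maximum of $r(1+\log(y/r))$ over $0<r\leq1$.
Taking $r=a$ and $y=z/(Kz_0)$, and using $\gL_K^\star=K\,\E[a\log(w/(Ka))]$, we get
\[
\gL_K^\star\leq\log(z_0/\tau)-1+K\,\E\big[g\big(z/(Kz_0)\big)\big].
\]
Since $Kg(1/K)=1$, subtracting~\eqref{eq:D} gives
\[
D-\Delta_K^\star\leq K\,\E[f_2(\alpha)-f_2(\epsilon)],\qquad f_2(\alpha):=g\big(z/(Kz_0)\big)-\Ein(z).
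\]
The function $k(\alpha):=\alpha/z=\int_0^1(1-\alpha)^s\,ds$ is concave and decreasing, and $z\leq Kz_0$ exactly when $\alpha\leq\beta$.
Differentiating,
\[
f_2'(\alpha)=\frac{k(\epsilon)-k(\alpha)}{1-\alpha}\quad(\alpha\leq\beta),\qquad\qquad f_2'(\alpha)=\frac1z\quad(\alpha\geq\beta).
\]
On $(0,\beta]$, the ratio $f_2'(\alpha)/(\alpha-\epsilon)$ is the product of the positive increasing functions $1/(1-\alpha)$ and $(k(\epsilon)-k(\alpha))/(\alpha-\epsilon)$.
On $[\beta,1)$ it is decreasing.
Its maximum is thus $1/(Kz_0(\beta-\epsilon))$, which is less than $3$: it equals $2/\log2$ for $K=2$, and for $K\geq3$ we have $Kz_0\geq1$ and $\beta-\epsilon>1/3$.
Integrating from $\epsilon$ gives $f_2(\alpha)-f_2(\epsilon)\leq\frac32(\alpha-\epsilon)^2$.

\emph{Step 5: $\frac32K\Var(\alpha)\leq64R_K$.}
Let $t=y\tau$ with $0<y\leq1$.
On $[0,1]$, the map $s\mapsto s\log s$ is $1$-strongly convex and $s\mapsto s^{1/y}$ is $(1/y)$-Lipschitz.
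Hence
\[
\Ent(e^{-tw})\geq\tfrac12\Var(e^{-tw})\geq\tfrac12y^2\Var(\alpha).
\]
Also $\varphi\psi\leq1-\varphi=x/K$, and $x(t)\geq y$ by concavity.
Equations~\eqref{eq:dH}, \eqref{eq:rep} and~\eqref{eq:kernel} now give
\[
R_K\geq\int_0^1\frac{9x^2}{64}\cdot\frac{Ky^2\Var(\alpha)}{2x}\,\frac{dy}{y}\geq\frac{3}{128}K\Var(\alpha).
\]
Adding the bounds of Steps 3--5 to~\eqref{eq:soft} yields $R_K/4\leq G_K\leq(32/9+64)R_K$.
\end{proof}

\section{Attaining the gain via anti-correlation}

The optimal estimator $X^\star$ reweights its draw.
We now return to joint proposals, where the plain average is kept and only the dependence may change.

\begin{theorem}\label{thm:equal}
\textup{(i)} There is always a joint proposal with $\E[Y]\geq\gL_K^\star-1/e$.

\textup{(ii)} If the upper quartile of $w$ is at least twice its lower quartile, there is a joint proposal with $\E[Y]-\gL_K\geq c_0G_K$, where $c_0>0$ is a universal constant.
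\end{theorem}

Part (ii) needs some condition on the spread of $w$.
If $w=2$ with probability $\eta$ and $w=1$ otherwise, then $\gL_K^\star=\log(1+\eta)$, while every joint proposal has $\E[Y]\leq K\eta\log(1+\epsilon)=\gL_K+O(\eta^2)$.
For fixed $K$, the gain is then of order $\eta$, but only $O(\eta^2)$ of it is available with equal weights.

We use two proposals.
The first stratifies the ratios by rank; its analysis in (i) parallels the $e^{1/e}$ bound for Nash welfare of \citet{barman}.
Stratification does not offset a rare large ratio, so the second proposal answers a large ratio by making all the others smaller.
Both depend on the law of $w$, and they serve as existence proofs rather than algorithms.

\begin{proof}
Let $u(\cdot)$ be the left-continuous quantile function of $u$.
Breaking ties at random, each $\vh\sim q$ has a uniform rank $U\in(0,1)$ with $u=u(U)$.
It suffices to specify $K$ ranks whose average marginal is uniform; we then draw the points given their ranks and permute them at random.
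Call $((j-1)\epsilon,j\epsilon]$ the $j$th stratum.
Since $\sP(u>1)\leq\E[a]=\epsilon$, we have $u=a$ outside the top stratum.
Let $Q_1$ draw one rank uniformly from each stratum, independently, and let $V:=K\Var(a)\leq1$.

\emph{Step 1: the loss of $Q_1$.}
With $m:=\sum_{j<K}u(j\epsilon)>0$, the ordering of the strata gives $A-a_K\leq m\leq A$.
So $A\in[m,m+1]$, and $m\leq\E[A]=1$.
By~\eqref{eq:star},
\[
\gL_K^\star-\E_{Q_1}[Y]=\E[\ell],\qquad \ell:=\log_+u_K-\log S .
\]
Here $\ell=-\log A$ if $u_K\leq1$, and $\ell\leq0$ otherwise.
By convexity, $\ell\leq\log_+(1/A)\leq(m+1-A)\log(1/m)$.
Thus $\E[\ell]\leq m\log(1/m)\leq1/e$, which proves (i).

We will also need the bound
\begin{equation}\label{eq:6V}
\gL_K^\star-\E_{Q_1}[Y]\leq6V .
\end{equation}
It follows from (i) if $V\geq1/16$.
Otherwise $\E[a_K]\leq\epsilon+\sqrt V\leq3/4$, so $m\geq\E[A-a_K]\geq1/4$.
Then $\ell+A-1$ is at most $2(A-1)^2$ when $u_K\leq1$, and at most $1$ when $u_K>1$.
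Since $\Var(A)\leq V$ and $\sP(u_K>1)\leq V/(1-\epsilon)^2\leq4V$, we obtain~\eqref{eq:6V}.

\emph{Step 2: reduction to Laplace transforms.}
Let $\phi(t):=\E[e^{-tu}]$.
For a joint proposal $Q$, Frullani's integral gives
\begin{equation}\label{eq:frullani}
\E_Q[Y]-\gL_K=\int_0^\infty d_Q(t)\,\frac{dt}t,\qquad d_Q(t):=\phi(t)^K-\E_Q[e^{-tS}].
\end{equation}
By the AM--GM inequality, $d_{Q_1}\geq0$.
We will construct $Q_2$ such that $d_{Q_2}\geq0$ everywhere and
\begin{equation}\label{eq:goal}
d_{Q_1}(t)+d_{Q_2}(t)\geq V/C\qquad\text{for }1/2\leq t\leq1,
\end{equation}
where $C$ denotes a universal constant that may change from line to line.
By~\eqref{eq:frullani}, the improvements $I_1,I_2\geq0$ of the two proposals over $\gL_K$ then satisfy $I_1+I_2\geq V/C$.
By~\eqref{eq:6V}, $G_K\leq I_1+6V\leq C\max(I_1,I_2)$, which is (ii).

\emph{Step 3: the contribution of $Q_1$.}
Fix $t\in[1/2,1]$ and let $\gamma(U):=1-e^{-tu(U)}$.
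Denote its mean by $\bar\gamma$, and its mean and variance on stratum $j$ by $\gamma_j$ and $V_j$.
Put $B:=\sum_j(\gamma_j-\bar\gamma)^2$.
Since $a/3\leq\gamma\leq a$, we have $1/3\leq K\bar\gamma\leq1$, $B\leq1$ and $\phi^K\geq1/4$.
As $\log$ is $1$-strongly concave on $(0,1]$, we get $\prod_j(1-\gamma_j)\leq\phi^Ke^{-B/2}$, so
\begin{equation}\label{eq:d1}
d_{Q_1}(t)\geq B/12 .
\end{equation}

Next we use the quartile condition.
We have $\gamma(1/4)\leq4\bar\gamma/3\leq2/3$, and therefore
\[
\gamma(3/4)\geq1-(1-\gamma(1/4))^2\geq\tfrac43\gamma(1/4).
\]
So $\bar\gamma$ is at least $13/12$ times the mean of $\gamma$ on $(0,1/4)$.
The function $\Lambda(x):=\int_0^x(\bar\gamma-\gamma)$ is concave, with $\Lambda(1/4)\geq\bar\gamma/52$ and $\Lambda(1)=0$.
Hence
\begin{equation}\label{eq:lorenz}
\Lambda\geq\bar\gamma/78\qquad\text{on }[1/4,1/2].
\end{equation}
At $x=\lfloor K/2\rfloor/K$, Cauchy--Schwarz gives $K\Lambda(x)\leq\sqrt{KB}$, so $\bar\gamma^2\leq CB$.

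On the first stratum, $0\leq\gamma\leq\gamma_2\leq2\bar\gamma$, so $V_1\leq\bar\gamma^2\leq CB$.
For $1<j<K$ we have $V_j\leq(\gamma_{j+1}-\gamma_{j-1})^2/4$, and these terms sum to at most $B$.
Finally, $a$ is a $4$-Lipschitz function of $\gamma$.
It follows that
\begin{equation}\label{eq:split}
V\leq16\Big(B+\sum_jV_j\Big)\leq C(B+V_K).
\end{equation}

\emph{Step 4: the proposal $Q_2$.}
Draw the $K$th rank uniformly from the top stratum, and set $y:=e^{-u_K/2}$ and $\zeta:=\E[y]-y\in(-1,1)$.
Given $\zeta$, draw the other ranks independently.
Each is uniform on the lower half of $(0,1-\epsilon)$ with probability $(1+\zeta)/2$, and uniform on the upper half otherwise.
The average marginal is uniform because $\E[\zeta]=0$.

For any $t>0$, let $\phi_-\geq\phi_+$ be the means of $e^{-tu}$ on the lower and upper halves, and put
\[
\phi_0:=\frac{\phi_-+\phi_+}2\geq\phi,\qquad s:=(K-1)\,\frac{\phi_--\phi_+}{\phi_-+\phi_+},\qquad M(r):=\E[y^{2t}e^{r\zeta}].
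\]
Then
\[
\E_{Q_2}[e^{-tS}]=\phi_0^{K-1}\,\E\Big[y^{2t}\Big(1+\frac{s\zeta}{K-1}\Big)^{K-1}\Big]\leq\phi_0^{K-1}M(s).
\]
By AM--GM, $\phi_0^{K-1}M(0)\leq\phi^K$, so $d_{Q_2}(t)\geq\phi_0^{K-1}(M(0)-M(s))$.

The mean of $u=a$ on the upper half is at most $2/(K-1)$.
By $\tanh x\leq x$ and Jensen's inequality, $s\leq\frac{K-1}2\log(\phi_-/\phi_+)\leq t$.
For $0\leq r\leq t$ we have
\[
M'(r)=-\Cov\big(y,\;y^{2t}e^{r\zeta}\big),\qquad
\frac{d}{dy}\big(y^{2t}e^{r\zeta}\big)=(2t-ry)\,y^{2t-1}e^{r\zeta}\geq t\,y^{2t-1}e^{r\zeta}>0 .
\]
Thus $M'(r)\leq0$, and $d_{Q_2}(t)\geq0$ for all $t$.

Now let $t\in[1/2,1]$.
The derivatives of $y$ and of $y^{2t}e^{r\zeta}$ are at least $1/2$ and $1/(2e)$ times that of $y^{2t}$, respectively.
Writing the covariance with an independent copy of $y$ gives $-M'(r)\geq\Var(y^{2t})/(4e)=V_K/(4e)$.
Since $\phi_0^{K-1}\geq1/4$, we get $d_{Q_2}(t)\geq sV_K/(16e)$.
Moreover, by~\eqref{eq:lorenz},
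\[
s\geq\frac{K-1}2(\phi_--\phi_+)=2K\Lambda\Big(\frac{1-\epsilon}2\Big)-(\gamma_K-\bar\gamma)\geq\frac1{117}-\sqrt B .
\]
If $\sqrt B\geq1/234$, then~\eqref{eq:goal} follows from~\eqref{eq:d1} and $V\leq1$.
Otherwise $d_{Q_2}(t)\geq V_K/C$, and~\eqref{eq:goal} follows from~\eqref{eq:d1} and~\eqref{eq:split}.
\end{proof}

These results can be read as a comparison between variance reduction and simply doubling the number of independent draws.
The following corollary states it in that form.

\begin{corollary}
Every estimator $X$ with budget $K$ satisfies
\[
\E[\log X]-\gL_K\leq\min\Big\{\frac{\sigma_K}{\sqrt{e-1}},\;\;17\,\sigma_K^2,\;\;68\,(\gL_{2K}-\gL_K)\Big\}.
\]
If $\Delta_K>0$ and doubling $K$ removes a fraction $\delta=1-\Delta_{2K}/\Delta_K$ of the gap, then the best estimator with budget $K$ removes a fraction between $\delta^2/4$ and $68\,\delta$.
Under the quartile condition of Theorem~\ref{thm:equal}, some joint proposal removes a fraction of at least $c_0\delta^2/4$.
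\end{corollary}

\begin{proof}
Let $Y_K'$ be an independent copy of $Y_K$.
Since $\gL_{3K}\geq\gL_{2K}$ and $\log\cosh x\leq x^2/2$,
\[
R_K\leq\gL_{2K}-\gL_K=\E\Big[\log\cosh\frac{Y_K-Y_K'}2\Big]\leq\frac{\sigma_K^2}4 .
\]
By~\eqref{eq:rep} and Cauchy--Schwarz, $(\gL_{2K}-\gL_K)^2\leq\Delta_KR_K$.
The claims now follow from Theorems~\ref{thm:tail}, \ref{thm:curv} and~\ref{thm:equal}.
\end{proof}

\end{document}
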